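# A short convergence proof for robust boosting with truncated loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust boosting minimizes a nonconvex loss by running gradient boosting on a succession of majorizing surrogates. Wang (2018) proved that, after $K$ surrogates with $M$ boosting steps each, the smallest surrogate gradient is of order $(MK)^{-1/2}$. We derive this theorem, with the same constant, from one identity and one chain of inequalities. The identity makes the iteration-varying and constant step-sizes a single case. The chain follows the value of the surrogate in use, which makes the two nested loops a single sequence. No auxiliary lemma is needed. The same chain yields Wang's bound for strongly convex surrogates and extends it from $M=1$ to every $M$.

**MSC 2010 subject classifications:** Primary 62H30; secondary 68Q32, 90C26.

**Keywords and phrases:** Boosting, truncated loss, MM algorithm, orthogonal projection, convergence rate.

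## 1. Introduction

Gradient boosting builds a predictor by repeatedly fitting a base learner to the negative gradient of a loss [2, 6]. Truncating the loss limits the influence of outliers, at the price of convexity and often of differentiability. Wang [11] therefore placed boosting inside a majorization-minimization (MM) scheme, in which an outer loop constructs a smooth upper bound and an inner loop takes $M$ boosting steps on it.

The main guarantee for this algorithm is Theorem 5 of [11], together with its constant step-size version, Theorem 6. The proof sums a descent estimate over the inner loop, converts the result into a decrease of the original loss, sums again over the outer loop, and reads off limits from a double series. The procedure is then repeated for the constant step-size.

We know of no other proof of these theorems. A sequel [12] shows convergence of the loss values when each surrogate is minimized exactly. The basic MM analysis of Mairal [5] also uses exact minimization. It further requires a smooth difference between surrogate and loss, which the truncated logistic loss does not provide. Gratton and Toint [3] give a simple complexity proof for the standard difference of convex algorithm, which has no inner boosting loop.

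Wang's proof is already elementary, and we keep its one analytic ingredient, the quadratic upper bound familiar from gradient descent [9]. We remove the two-level structure and the second proof, using two existing ideas. The first is that a boosting step is an orthogonal projection of the gradient. This view is taken from Grubb and Bagnell [4]; see also Zozoulenko et al. [13]. The second is to measure progress by the current bound in place of the objective. It appears in Neal and Hinton [8] and Mairal [5], and is the basis of the generalized MM method of Naderi Parizi et al. [7], whose theorems concern exactly minimized, strongly convex bounds. Here it is applied to individual boosting steps. Our proofs invoke no result from these papers.

Section 2 lists the assumptions on the loss and Section 3 describes the algorithm. Section 4 states the results, and Section 5 compares the two arguments. The Appendix contains the proofs.

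## 2. Loss functions and surrogates

We work in the Hilbert space $L^2(\mathcal X,\mathcal V,\mu)$. The hypothesis space $\Omega\neq\{0\}$ contains the starting point $f^{(0)}$ and is closed under scalar multiplication and boosting updates. The linear span of the base learners is the standard example. The loss $L$ is any functional bounded below on $\Omega$. Write

$$
L_*=\inf_{f\in\Omega}L(f),\qquad \Delta=L(f^{(0)})-L_* .
$$

Thus $L_*=L(f^*)$ when a minimizer $f^*$ exists.

The surrogate $H_k$ of round $k$ lies above $L$ and touches it at the current estimate:

$$
L\le H_k \text{ on }\Omega,\qquad H_k(f^{(k-1)})=L(f^{(k-1)}). \tag{1}
$$

It is differentiable and $\zeta$-strongly smooth for some $\zeta>0$:

$$
H_k(\phi)-H_k(\psi)\le\langle\nabla H_k(\psi),\phi-\psi\rangle+\frac{\zeta}{2}\|\phi-\psi\|^2,\qquad \phi,\psi\in\Omega. \tag{2}
$$

## 3. Boosting the surrogates

The following procedure is Algorithm 5 of [11]. With $M=1$ it is Algorithm 6 of that paper.

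**Algorithm 1** (MM boosting). For rounds $k=1,\dots,K$:

1. Choose $H_k$ satisfying (1) and (2), and put $f_0^{(k)}=f^{(k-1)}$.
2. For steps $m=0,\dots,M-1$, fit a base learner $g$ to $U=-\nabla H_k(f_m^{(k)})$, choose a step-size $w$, and put $f_{m+1}^{(k)}=f_m^{(k)}+wg$.
3. Put $f^{(k)}=f_M^{(k)}$.

There are two step-size rules, each with its own measure $r_{k,m}$ of stationarity. Fix $\gamma\in(0,1]$.

**(a) Iteration-varying step-size.** If $U=0$, take $w=0$. Otherwise the learner $g\ne0$ has edge $\gamma$, and $w$ is determined by $g$:

$$
\langle U,g\rangle\ge\gamma\|U\|\|g\|,\qquad w=\frac{\langle U,g\rangle}{\zeta\|g\|^2}. \tag{3}
$$

Set $r_{k,m}=\|\nabla H_k(f_m^{(k)})\|$.

**(b) Constant step-size.** Here $g=SU$ and $w=1/\zeta$, where $S$ is symmetric idempotent and may change at every step. Linear least squares and regression trees have this form. No edge is required. Set $r_{k,m}=\|S\nabla H_k(f_m^{(k)})\|$.

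These rules make explicit two conventions of the proofs in [11]. First, the constant step-size is unspecified in the statements there and is set to $1/\zeta$ in the proofs. Section 4.3.2 treats other values.

Second, those proofs apply the edge inequality to the learner actually fitted. This is automatic for a least squares fit over a class that is closed under scaling and has some nonzero member $h$ with edge $\gamma$. Indeed, for $U\ne0$ we have $\|U-g\|^2\le\min_c\|U-ch\|^2\le(1-\gamma^2)\|U\|^2$. Hence $g\ne0$ and $2\langle U,g\rangle\ge\gamma^2\|U\|^2+\|g\|^2\ge2\gamma\|U\|\|g\|$.

## 4. Convergence analysis

### 4.1. Convergence of MM boosting

**Theorem 1** (Theorems 5 and 6 of [11]). *Run Algorithm 1 with rule (a) or rule (b). Then $L(f^{(k)})$ is nonincreasing and converges. Moreover, $r_{k,m}\to0$ as $k\to\infty$ for each $m<M$, and as $m\to\infty$ if any round $k$ is continued indefinitely. For all $M,K\ge1$,*

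$$
\min_{0\le m\le M-1,\ 1\le k\le K} r_{k,m}\le\frac1{\sqrt{MK}}\left(\frac{2\zeta}{\gamma^2}\big(L(f^{(0)})-L_*\big)\right)^{1/2}. \tag{4}
$$

Under rule (b) we may take $\gamma=1$, so the factor $\gamma^{-2}$ in Theorem 6 of [11] can be dropped. That theorem also admits $m=M$ in the minimum, which can only decrease the left side of (4).

Next suppose that at every step there is a symmetric idempotent $R$ such that, for a fixed $\eta>0$,

$$
H_k(\phi)-H_k(\psi)\ge\langle R\nabla H_k(\psi),\phi-\psi\rangle+\frac{\eta}{2}\|\phi-\psi\|^2,\qquad\phi,\psi\in\Omega. \tag{5}
$$

This is Condition 1 of [11]. It is $\eta$-strong convexity when $R$ is the identity.

**Theorem 2.** *In the setting of Theorem 1, assume (5), with any $R$ under rule (a) and with $R=S$ under rule (b). Put $q=(1-\gamma^2\eta/\zeta)^M$ and $\varepsilon_k=\inf_\Omega H_k-L_*$. Then*

$$
L(f^{(K)})-L_*\le q^K\Delta+(1-q)\sum_{k=1}^Kq^{K-k}\varepsilon_k. \tag{6}
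$$

*If $\varepsilon_k\le\beta q^k$ for all $k$, then $L(f^{(K)})-L_*\le q^K\big(\Delta+K\beta(1-q)\big)$.*

The case $M=1$ is Theorem 7 of [11]. The speed of convergence for general $M$ is raised as a question in Section 8 of that paper. A step of type (b) whose learner has edge $\gamma$ is also of type (a), because $\langle U,SU\rangle=\|SU\|^2$. When the edge is assumed, therefore, $R$ need not equal $S$.

### 4.2. Limits in the inner loop

The limits in [11] are written as "$k\to\infty,\forall m$" and "$m\to\infty,\forall k$". They could be read more broadly than in Theorem 1. The first might include gradients with $m\ge M$, which the algorithm never computes. The second might let the earlier rounds lengthen with $m$, so that $H_k$ itself changes. The double series in [11] does not give either statement. Both are nevertheless true for convex surrogates, which Algorithm 5 of [11] prescribes. The following supplement is not used in the proofs of Theorems 1 and 2.

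**Proposition 1.** *Under rule (a), suppose that $H_k$ is convex and that round $k$ is continued through step $m$. Whatever the lengths of the earlier rounds,*

$$
\gamma^2r_{k,m}^2\le\min\Big\{4(m+1)\,r_{k,0}^2,\ \ 2\zeta\Delta\,(1+m/2)^{-\gamma^2/4}\Big\}. \tag{7}
$$

For fixed $m$, the first bound tends to zero as $k\to\infty$ by Theorem 1. The second tends to zero as $m\to\infty$, uniformly in $k$. The same limits hold under rule (b) with the edge assumed in [11], since the steps are then of type (a) and $\|SU\|\le\|U\|$.

### 4.3. Examples

#### 4.3.1. Truncated and standard losses

A truncated loss has the form $L=\ell+\ell_s$ with $\ell_s$ concave, and $H_k$ is obtained by replacing $\ell_s$ with an affine upper bound that touches it at $f^{(k-1)}$. Adding an affine function affects neither strong smoothness nor strong convexity, so $H_k$ inherits these properties from $\ell$. Theorems 1 and 2 thus contain Corollaries 5.1, 6.1 and 7.1 of [11].

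Taking a single round with $H_1=L$ gives ordinary gradient boosting, and recovers Theorems 1 and 2 of [11].

#### 4.3.2. Other constant step-sizes

Use $w=\theta/\zeta$ in rule (b), where $0<\theta<2$. By (2), a step lowers the surrogate by at least

$$
w\langle U,SU\rangle-\frac{\zeta w^2}{2}\|SU\|^2=\frac{\theta(2-\theta)}{2\zeta}\,r_{k,m}^2 .
$$

The proofs of Theorems 1 and 2 then apply with $\gamma^2$ replaced by $\theta(2-\theta)$.

The range cannot be enlarged. On $\Omega=\mathbb R$, take $L(f)=H_k(f)=\zeta f^2/2$, $S=1$ and $f^{(0)}\neq0$. Each step multiplies $f$ by $1-\theta$, so the gradient tends to zero only when $0<\theta<2$.

## 5. Discussion

Table 1 shows what has become of each part of the original argument.

**Table 1.** *The two proofs of the main theorem. Numbers in the middle column refer to [11].*

| Task | Wang [11] | Present proof |
|---|---|---|
| Two step-size rules | Two proofs, one optimizing over $w$ | One identity |
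| Change of surrogate | Convention (26), Lemma 3 and a descent inequality (56) for $L$ | Included in the one-step chain |
| Summation | Inner sum (54), then outer sum (57) | One sum |
| Limits | Rearrangement of a double series | Terms of one convergent series |

The shorter argument also asks less of the algorithm. The rounds may have arbitrary lengths. After the first round, the gradient bounds need only that a new surrogate satisfy (2), majorize $L$, and be no higher than the old one at the current estimate. The last condition is the relaxation of touching introduced in [7]. For a truncated loss, one may therefore renew the linearization for any subset of the observations at any step and still obtain (4), with $MK$ replaced by the total number of steps.

As in [11], the surrogates must be smooth, so the truncated hinge loss is not covered.

## Appendix A: Proofs

**Proof of Theorem 1:** Consider a step in round $k$ that starts at $f$, and let $r$ be its measure of stationarity. Put $p=\zeta wg$, so that the step ends at $f^+=f+p/\zeta$. Then

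$$
\langle U,p\rangle=\|p\|^2\ge\gamma^2r^2. \tag{8}
$$

Indeed, under (a) both sides of the equality are $\langle U,g\rangle^2/\|g\|^2\ge\gamma^2\|U\|^2$, or zero if $U=0$. Under (b) both are $\|SU\|^2=r^2$.

Number the steps $t=0,1,2,\dots$ in order of execution, allowing rounds of any length, the last possibly infinite. Let $v_t=H_k(f)$ be the value of the surrogate in use at the start of step $t$. By (1), $v_0=L(f^{(0)})$, and $v_{t+1}=L(f^+)$ if step $t$ ends a round; use this as the definition if the run stops there. Otherwise $v_{t+1}=H_k(f^+)$. In either case (1), (2) and (8) give

$$
L_*\ \le\ v_{t+1}\ \le\ H_k(f^+)\ \le\ v_t-\frac{\langle U,p\rangle}{\zeta}+\frac{\|p\|^2}{2\zeta}\ \le\ v_t-\frac{\gamma^2r^2}{2\zeta}. \tag{9}
$$

So $v_t$ is nonincreasing and converges, as does its subsequence $L(f^{(k)})$. Its total decrease is at most $\Delta$, so the sum of $r^2$ over all steps is at most $2\zeta\Delta/\gamma^2$. Hence $r\to0$ along every infinite run, which gives both limits. The least of the first $MK$ terms is at most $2\zeta\Delta/(\gamma^2MK)$, which is (4). ∎

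**Proof of Theorem 2:** Take $0\ne h\in\Omega$. Adding the cases $\psi=0$, $\phi=\pm h$ of (5), and likewise of (2), gives

$$
\eta\|h\|^2\le H_k(h)+H_k(-h)-2H_k(0)\le\zeta\|h\|^2 .
$$

Thus $1-\gamma^2\eta/\zeta\ge0$.

We now use the standard estimate for strongly convex functions (cf. [1], p. 460). Under either rule $\|RU\|\le r$, so (5) gives, for every $\phi\in\Omega$,

$$
H_k(f)-H_k(\phi)\le r\|\phi-f\|-\frac\eta2\|\phi-f\|^2\le\frac{r^2}{2\eta}.
$$

Hence $r^2\ge2\eta\,(H_k(f)-\inf_\Omega H_k)$, and (9) yields

$$
H_k(f^+)-\inf_\Omega H_k\le\Big(1-\frac{\gamma^2\eta}{\zeta}\Big)\Big(H_k(f)-\inf_\Omega H_k\Big).
$$

Apply this to the $M$ steps of round $k$ and use (1) at both ends:

$$
L(f^{(k)})-L_*\le q\big(L(f^{(k-1)})-L_*\big)+(1-q)\varepsilon_k .
$$

Induction on $k$ gives (6). If $\varepsilon_k\le\beta q^k$, each of the $K$ terms of the sum in (6) is at most $\beta q^K$. ∎

**Proof of Proposition 1:** Let $U_j$ and $p_j$ belong to step $j$ of round $k$, and put $A_j=\sum_{i=j}^m\|p_i\|^2$ for $0\le j\le m$. Comparing successive tails of a run is a device we borrow from last-iterate analyses such as [10]. By (2) and (8), step $i$ lowers $H_k$ by at least $\|p_i\|^2/(2\zeta)$. Together with convexity and the Cauchy–Schwarz inequality, this gives

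$$
A_j\le2\zeta\big(H_k(f_j^{(k)})-H_k(f_{m+1}^{(k)})\big)\le2\Big\langle U_j,\sum_{i=j}^mp_i\Big\rangle\le2r_{k,j}\sqrt{(m-j+1)A_j}. \tag{10}
$$

Therefore $A_j\le4(m-j+1)r_{k,j}^2$. Since $\gamma^2r_{k,m}^2\le A_m\le A_0$, the case $j=0$ proves the first bound in (7).

For $j<m$,

$$
A_{j+1}\le A_j-\gamma^2r_{k,j}^2\le\Big(1-\frac{\gamma^2}{4(m-j+1)}\Big)A_j .
$$

The first inequality in (10) gives $A_0\le2\zeta\big(L(f^{(k-1)})-L_*\big)\le2\zeta\Delta$. Consequently

$$
\gamma^2r_{k,m}^2\le A_m\le2\zeta\Delta\exp\Big(-\frac{\gamma^2}4\sum_{i=2}^{m+1}\frac1i\Big)\le2\zeta\Delta\,(1+m/2)^{-\gamma^2/4}.
$$

This is the second bound. ∎
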